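# Fourth order information in the periodogram of a Lévy driven state space model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The limit covariance of the Whittle estimator for a sampled Lévy driven state space model contains a correction term that depends on fourth order cumulants. Fasen-Hartmann and Mayer compute this estimator from the periodogram at $2n$ frequencies. We ask whether the same ordinates determine the correction term, and show that they do. We give an explicit function of the periodogram that estimates it consistently for every driving process with finite fourth moments, at rate $(\log n)^{-1/2}$ under eighth moments. A single periodogram therefore yields asymptotically valid confidence regions and a consistent test for jumps. For non-Gaussian CARMA processes it also distinguishes moving average polynomials with the same spectral density, except at a discrete set of sampling distances. For a compound Poisson driver we prove more: with probability exponentially close to one, the periodogram determines the entire sample up to sign. The reconstruction uses neither the coefficients of the model nor the intensity or distribution of the jumps.

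## 1 Introduction

Continuous-time linear state space models driven by a Lévy process $L$ combine rational spectra with non-Gaussian marginals. They are given by
$$dX(t)=AX(t)\,dt+B\,dL(t),\qquad Y(t)=CX(t), \tag{1}$$
and include the CARMA processes. We observe the stationary output at a fixed distance $\Delta>0$ and write $Y_k=Y(k\Delta)$. For scalar output, the sample autocovariances and the periodogram are
$$\overline\Gamma_n(h)=\frac1n\sum_{k=1}^{n-|h|}Y_kY_{k+|h|},\qquad I_n(\omega)=\frac1{2\pi}\sum_{|h|<n}\overline\Gamma_n(h)e^{-ih\omega}.$$

Fasen-Hartmann and Mayer (2020), abbreviated FM, prove that the Whittle estimator for (1) is asymptotically normal. Its limit covariance is the Gaussian one plus a fourth order correction, which has to be known if one wants confidence regions. To obtain an orthogonality relation in their proofs, FM do not use the $n$ Fourier frequencies. Their estimator is a function of
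$$\mathbf I_n=\big(I_n(\omega_j)\big)_{j=-n+1}^{n},\qquad \omega_j=\pi j/n .$$
This suggests a question. *Does the vector $\mathbf I_n$, from which the estimator is computed, also determine its limit covariance? What else does it determine besides the spectral density?*

One might expect a negative answer. The correction comes from covariances of order $1/n$ between ordinates. These act like a random effect common to all frequencies, and a periodogram seems to contain only one realization of that effect. Resampling the ordinates independently misses the correction (Dahlhaus and Janas 1996). The consistent methods known to us go back to the data. They use higher order sample spectra (Taniguchi 1982; Keenan 1987; Chiu 1988) or periodograms of subsamples (Meyer, Paparoditis and Kreiss 2018; Kreiss and Paparoditis 2023). Likewise, the phase of a transfer function is estimated from higher order spectra (Lii and Rosenblatt 1982).

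We prove three results.

1. The correction term can be estimated consistently from $\mathbf I_n$ under the moment assumption of FM (Theorem 1).
2. For non-Gaussian CARMA processes, $\mathbf I_n$ detects the reflection of moving average zeros in the imaginary axis (Theorem 2).
3. If $L$ is a centered compound Poisson process, then $\mathbf I_n$ determines $\pm(Y_1,\dots,Y_n)$ outside an event of exponentially small probability (Theorem 3).

The first two results use the sample autocovariances at lags close to $n$, which are usually discarded. They reveal the product of two tapered periodograms, one from each end of the sample, for every taper length. Geometrically spaced lengths give an order of $\log n$ weakly dependent realizations of the random effect. Averaging over logarithmic scales is an idea from the almost sure central limit theorem (Brosamler 1988). Peligrad and Shao (1994) used it for variance estimation from partial sums.

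The third result concerns one-dimensional phase retrieval; see Bendory, Beinert and Eldar (2017) for a survey. The closest uniqueness theorems hold for Lebesgue almost all sparse signals with aperiodic support (Jaganathan, Oymak and Hassibi 2017), or for almost all signals when some entries are known (Beinert and Plonka 2018). Our sample is not sparse and none of its entries is known. It satisfies an unknown recursion at unknown places, and the jump distribution may be discrete.

We treat scalar output, because this is where the periodogram is ambiguous. For vector output the cross-periodograms give the ratios of the $z$-transforms of the components. If two of these transforms are coprime and of full degree, the sample is determined up to sign; compare Raz, Dudovich and Nadler (2013).

Section 2 collects facts about the sampled model. Section 3 introduces the estimator and its consequences, and Section 4 deals with the reconstruction of the sample. The proofs are in Sections 5 and 6.

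### Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_q$ for the norm of $L^q(\mathbb P)$ and $\|\cdot\|_\infty$ for the supremum norm. Frequency integrals run over $[-\pi,\pi]$, and functions of frequency are extended periodically. The constants $\mathfrak C,\mathfrak c>0$ may depend on the model and on the weight function, and may vary between occurrences.

## 2 Preliminaries

The following is assumed throughout.

**Assumption A.**

- (A1) $L$ is a centered Lévy process in $\mathbb R^d$ with positive definite covariance matrix and Lévy measure $\nu$.
- (A2) All eigenvalues of $A\in\mathbb R^{N\times N}$ lie in the open left half-plane.
- (A3) $C\in\mathbb R^{1\times N}$, and $(A,B,C)$ is controllable and observable.

The sampled state $X_k=X(k\Delta)$ satisfies
$$X_k=e^{A\Delta}X_{k-1}+\xi_k,\qquad \xi_k=\int_{(k-1)\Delta}^{k\Delta}e^{A(k\Delta-u)}B\,dL(u).$$
The $\xi_k$ are i.i.d. and centered, with positive definite covariance matrix $\Sigma$. Put $\Phi_j=Ce^{A\Delta j}$ for $j\ge0$, $\Phi_j=0$ for $j<0$, and $\Phi(\omega)=\sum_j\Phi_je^{ij\omega}$. Then $Y_k=\sum_j\Phi_j\xi_{k-j}$. The spectral density
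$$f(\omega)=\frac1{2\pi}\Phi(\omega)\Sigma\Phi(-\omega)^\top$$
is smooth, even and positive.

**Assumption B.** $\mathbb E|L(1)|^4<\infty$.

Under Assumption B define
$$
\begin{aligned}
K(\omega,\omega')&=\frac1{4\pi^2}\operatorname{cum}\big(\Phi(\omega)\xi_1,\Phi(-\omega)\xi_1,\Phi(\omega')\xi_1,\Phi(-\omega')\xi_1\big)\\
&=\frac1{4\pi^2}\int_0^\Delta\!\int_{\mathbb R^d}|\Phi(\omega)e^{Au}Bx|^2\,|\Phi(\omega')e^{Au}Bx|^2\,\nu(dx)\,du .
\end{aligned}\tag{2}
$$
The second line follows from the Lévy–Khintchine formula. By observability, $K\equiv0$ if and only if $BL$ has no jumps, that is, if and only if $Y$ is Gaussian.

For an even Lipschitz function $\eta:[-\pi,\pi]\to\mathbb R^r$ let
$$\mathcal J(\eta)=\frac1{2\pi}\int\eta\eta^\top f^2\,d\omega,\qquad \mathcal K(\eta)=\frac1{4\pi^2}\iint\eta(\omega)\eta(\omega')^\top K(\omega,\omega')\,d\omega\,d\omega' .$$
The limit covariance of the integrated periodogram $\frac{\sqrt n}{2\pi}\int\eta(I_n-f)$ is $2\mathcal J(\eta)+\mathcal K(\eta)$. We call $\mathcal K(\eta)$ the *correction term*. By (2) it is positive semidefinite.

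Suppose the model belongs to a parametric family satisfying Assumptions A and B of FM. Their Theorem 2 states that the Whittle estimator satisfies
$$\sqrt n(\widehat\vartheta_n-\vartheta_0)\xrightarrow{\mathcal D}\mathcal N(0,\Sigma_W),\qquad \Sigma_W=\mathcal J^{-1}(2\mathcal J+\mathcal K)\mathcal J^{-1}, \tag{3}$$
where $\mathcal J$ and $\mathcal K$ are evaluated at $\eta=\nabla_\vartheta(1/f)(\cdot,\vartheta_0)$.

**Remark 1.** FM write the cumulant as a fourth moment matrix minus $3\Sigma\otimes\Sigma$. For $N>1$ the three Gaussian pairings are different matrices, and their sum must be subtracted instead. This gives (2), which is the classical form of the term (Hosoya and Taniguchi 1982). We use (3) only in Corollary 1.

Finally, let
$$P_n(z)=\sum_{k=0}^{n-1}Y_{k+1}z^k,\qquad P_n^*(z)=z^{n-1}P_n(1/z)=\sum_{k=0}^{n-1}Y_{n-k}z^k .$$
Orthogonality on the grid $(\omega_j)$ and multiplication of the two polynomials give
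$$\overline\Gamma_n(h)=\frac\pi n\sum_{j=-n+1}^nI_n(\omega_j)e^{ih\omega_j}\quad(|h|<n),\qquad P_n(z)P_n^*(z)=n\sum_{|h|<n}\overline\Gamma_n(h)z^{n-1+h}. \tag{4}$$
So observing $\mathbf I_n$ is equivalent to observing the polynomial $P_nP_n^*$.

## 3 Estimation of the correction term

### 3.1 Consistency of the estimator

For $T\ge2$ put $\varrho=\sqrt{1-1/T}$ and
$$H_{n,T}(\omega)=\Big|\frac{1}{2\pi T}\,(P_nP_n^*)(\varrho e^{i\omega})\Big|^2 .$$
By (4), this is a function of $\mathbf I_n$. On the unit circle $|P_n|=|P_n^*|$. On the circle of radius $\varrho$, however, $P_n$ depends essentially on the first $T$ observations and $P_n^*$ on the last $T$.

We first study a version in which the two factors are exactly independent. Let $Y'$ be an independent copy of $Y$ and let $w_k=(2\pi T)^{-1/2}\varrho^k\mathbf 1_{\{k\ge0\}}$. Define
$$J_T(\omega)=\Big|\sum_{k}w_ke^{ik\omega}Y_k\Big|^2,\qquad J'_T(\omega)=\Big|\sum_kw_ke^{ik\omega}Y'_{-k}\Big|^2 .$$
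For a real-valued even Lipschitz function $\eta$ put
$$V_T=\frac{\sqrt T}{2\pi}\int\eta\,\Big(\frac{J_TJ'_T}{f}-f\Big)d\omega .$$
The correction term appears in the variance of $V_T$ at every large scale.

**Proposition 1.** *Under Assumptions A and B, $\mathbb EV_T=O(T^{-1/2})$ and*
$$\operatorname{Var}V_T=\tfrac52\mathcal J(\eta)+\mathcal K(\eta)+O(T^{-1}\log T).$$

Distant scales are almost independent, so this variance can be estimated from one realization.

**Proposition 2.** *Under Assumptions A and B, as $\ell\to\infty$,*
$$\mathbb E\Big|\frac1\ell\sum_{l=1}^{\ell}V_{2^l}^2-\tfrac52\mathcal J(\eta)-\mathcal K(\eta)\Big|\longrightarrow0 .$$
*If $\mathbb E|L(1)|^8<\infty$, the left side is $O(\ell^{-1/2})$.*

Now let $\eta$ take values in $\mathbb R^r$. Let $\widehat f_n$ and $\widehat\eta_n$ be functions of $\mathbf I_n$ with
$$\|\widehat f_n-f\|_\infty+\|\widehat\eta_n-\eta\|_\infty=O_{\mathbb P}(n^{-1/4}). \tag{5}$$
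No parametrization is needed for $\widehat f_n$. Since $\operatorname{Var}\overline\Gamma_n(h)\le\mathfrak C/n$ and the autocovariances decay exponentially, one can take
$$\widehat f_n(\omega)=\frac1{2\pi}\sum_{|h|\le\log^2n}\overline\Gamma_n(h)e^{-ih\omega}. \tag{6}$$
With $\ell_n=\lfloor\frac12\log_2n\rfloor$ define
$$U_{n,T}=\frac{\sqrt T}{2\pi}\int\widehat\eta_n\Big(\frac{H_{n,T}}{\widehat f_n}-\widehat f_n\Big)d\omega,\qquad \widehat{\mathcal J}_n=\frac1{2\pi}\int\widehat\eta_n\widehat\eta_n^\top\widehat f_n^{\,2}\,d\omega,$$
$$\widehat{\mathcal K}_n=\frac1{\ell_n}\sum_{l=1}^{\ell_n}U_{n,2^l}U_{n,2^l}^\top-\frac52\,\widehat{\mathcal J}_n .$$
We set $\widehat{\mathcal K}_n=0$ if $\inf\widehat f_n\le0$, an event whose probability tends to zero.

**Theorem 1.** *Let Assumptions A and B and (5) hold. Then $\widehat{\mathcal K}_n$ is a function of $\mathbf I_n$ and*
$$\widehat{\mathcal K}_n\xrightarrow{\ \mathbb P\ }\mathcal K(\eta).$$
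*If $\mathbb E|L(1)|^8<\infty$, then $\widehat{\mathcal K}_n-\mathcal K(\eta)=O_{\mathbb P}\big((\log n)^{-1/2}\big)$.*

**Remark 2.**

(a) The rate is slow, and we do not claim that it is optimal. The theorem concerns the information contained in $\mathbf I_n$. If the data are available, the methods cited in the introduction are preferable.

(b) The construction uses the grid of FM through (4). The Fourier frequencies $2\pi j/n$ give only the sums $\overline\Gamma_n(k)+\overline\Gamma_n(n-k)$. For small $k$, the sampling error of the first term swamps the second, and it is the second that $H_{n,T}$ uses.

### 3.2 Confidence regions, jumps and moving average zeros

**Corollary 1.** *In the setting of (3), take $\widehat f_n=f(\cdot,\widehat\vartheta_n)$ and $\widehat\eta_n=\nabla_\vartheta(1/f)(\cdot,\widehat\vartheta_n)$. Then $\widehat\Sigma_n=\widehat{\mathcal J}_n^{-1}(2\widehat{\mathcal J}_n+\widehat{\mathcal K}_n)\widehat{\mathcal J}_n^{-1}$ is a function of $\mathbf I_n$, and*
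$$n(\widehat\vartheta_n-\vartheta_0)^\top\widehat\Sigma_n^{-1}(\widehat\vartheta_n-\vartheta_0)\xrightarrow{\mathcal D}\chi^2_r .$$

We say that the periodogram *separates* two models if the total variation distance between the two laws of $\mathbf I_n$ tends to one.

**Corollary 2.** *Among models satisfying Assumptions A and B the following holds.*

*(a) The periodogram separates any two models with different pairs $(f,K)$.*

*(b) Take $\widehat\eta_n=\eta=1$ and (6). Then $\mathbb P\big(\widehat{\mathcal K}_n>(\log n)^{-1/4}\big)$ tends to $0$ if $Y$ is Gaussian and to $1$ otherwise.*

Part (b) applies however small the jump part is compared with the Brownian part.

For a discrete-time ARMA process with i.i.d. noise, $K(\omega,\omega')$ is a multiple of $f(\omega)f(\omega')$. It says nothing about the phase of the transfer function. Sampled CARMA processes behave differently.

Let $a$ be a real monic polynomial of degree $p$ with simple zeros $\lambda_1,\dots,\lambda_p$ in the open left half-plane. Let $b\ne\widetilde b$ be real monic polynomials of degree $q<p$ such that
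$$b(s)b(-s)=\widetilde b(s)\widetilde b(-s),$$
and suppose that this product has no zero in common with $a$. The transfer functions $b/a$ and $\widetilde b/a$ have the same modulus on the imaginary axis. For drivers of equal variance they give the same spectral density, even in continuous time.

**Theorem 2.** *There is a set $\mathcal E\subset(0,\infty)$, depending only on $a,b,\widetilde b$ and having finitely many points in each bounded interval, with the following property. Let $\Delta\notin\mathcal E$. Let $L$ and $\widetilde L$ be scalar Lévy processes satisfying (A1) and Assumption B that are not both Brownian motions. Then the periodogram separates the CARMA models $(b/a,L)$ and $(\widetilde b/a,\widetilde L)$.*

## 4 Reconstruction of the sample

Put $D=n-1$ and $Q^*(z)=z^DQ(1/z)$. Let $P(z)=\sum_{t=0}^Dp_tz^t$ satisfy $p_0p_D\ne0$, and denote its roots by $\zeta_1,\dots,\zeta_D$. For $S\subset\{1,\dots,D\}$ let
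$$P_S(z)=\prod_{i\in S}(1-\zeta_iz)\prod_{i\notin S}(z-\zeta_i).$$
Comparing roots shows that every $Q$ of degree at most $D$ with $QQ^*=PP^*$ is a multiple of some $P_S$. The choices $S=\emptyset$ and $S=\{1,\dots,D\}$ give $\pm P$ and $\pm P^*$. In general there are exponentially many further real solutions.

To choose among them, put $M=N+1$ and $\mathcal C=\mathbb Z\cap[D/3,2D/3]$. For a power series $Q=\sum q_tz^t$ define
$$h_c(Q)=\det\big(q_{c+i+j-M}\big)_{i,j=0}^{M},\qquad Z(Q)=\#\{c\in\mathcal C:h_c(Q)=0\}.$$
The count $Z$ is unchanged by nonzero scalar multiples and by $Q\mapsto Q^*$. For a compound Poisson driver, the Hankel determinants $h_c(P_n)$ vanish on stretches without jumps. The next proposition shows that reflecting a nonempty proper subset of the roots destroys some of these zeros. Only a small proportion of the coefficients needs to be generic.

**Proposition 3.** *Let $D>12M$ and $0<\varepsilon\le1/10$. Let $\mathcal F\subset\{1,\dots,D-1\}$ satisfy:*

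- *(F1) every subinterval of $[0,D]$ of length $\varepsilon D$ contains four consecutive integers from $\mathcal F$;*
- *(F2) $\mathcal F\cap[3D/4,D]$ has at least $\varepsilon D$ elements.*

*Fix arbitrary real $p_t$, $t\notin\mathcal F$, with $p_0p_D\neq0$. Then, for Lebesgue almost all $(p_t)_{t\in\mathcal F}$ and every $S$ with $0<|S|<D$,*
$$Z(P_S)\le\#\{c\in\mathcal C:\ h_{c-1}(P)=h_c(P)=0\}.$$

It remains to find the direction of time. Say that $Q$ has a *decaying window* if some $4N$ consecutive differences $q_t-q_{t-1}$, $1\le t\le D$, are not all zero and satisfy a linear recursion of order $N$ whose characteristic roots lie in $0<|z|<1$.

Define $\mathcal R_n(\mathbf I_n)\in\mathbb R^n$ as follows.

1. List the real polynomials $Q$ of degree at most $D$ with $QQ^*=P_nP_n^*$.
2. Keep those for which $Z(Q)$ is largest.
3. Return the coefficients of the lexicographically first one that has a decaying window. Return $0$ if there is none.

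This map is semialgebraic, hence Borel. It depends only on $n$ and $N$.

**Theorem 3.** *Let Assumption A hold and let $L$ be a centered compound Poisson process. Then*
$$\mathbb P\big(\mathcal R_n(\mathbf I_n)=\pm(Y_1,\dots,Y_n)\big)\ge1-\mathfrak Ce^{-\mathfrak cn}.$$

**Remark 3.**

(a) No rule that ignores the model can recover the sign, since $-Y$ is driven by $-L$ and has the same periodogram.

(b) Every statistic that is invariant under $Y\mapsto-Y$ coincides with a function of $\mathbf I_n$ outside an exponentially rare event. This includes all sample cumulants of even order. For symmetric jump laws, multiplying $\mathcal R_n(\mathbf I_n)$ by an independent random sign reproduces the law of the sample within $\mathfrak Ce^{-\mathfrak cn}$ in total variation. In this sense the periodogram is asymptotically sufficient.

(c) The jump intensity may be any finite number. The reconstruction does require exact ordinates, and we make no claim about its stability or computational cost.

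## 5 Proofs for Section 3

### 5.1 Proofs of Section 3.1

After reversing the labels of the noise of $Y'$, both $J_T$ and $J'_T$ have the form $|d|^2$, where
$$d(\omega)=\sum_{t\in\mathbb Z}\beta_t(\omega)\xi_t,\qquad \beta_t(\omega)=\sum_kw_ke^{ik\omega}\Psi_{k-t}. \tag{7}$$
Here $\Psi_j=\Phi_j$ for $J_T$ and $\Psi_j=\Phi_{-j}$ for $J_T'$. The two noise sequences are independent and are denoted by $(\xi_t)$ and $(\xi'_t)$. Both choices of $\Psi$ lead to the same $f$ and $K$. Since $\Psi_j$ decays exponentially,
$$\|\beta_t\|_\infty\le\alpha_t:=\mathfrak CT^{-1/2}e^{-\mathfrak c|t|/T}. \tag{8}$$

*Proof of Proposition 1.* We begin with the usual cumulant calculation for tapered transforms (Brillinger 1981, Chapter 4). Let $\Psi(\omega)=\sum_j\Psi_je^{ij\omega}$. Then
$$\beta_t(\omega)=e^{it\omega}\big(w_t\Psi(\omega)+\epsilon_t(\omega)\big),\qquad\epsilon_t(\omega)=\sum_j(w_{t+j}-w_t)\Psi_je^{ij\omega}.$$
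The sequence $(w_t)$ has total variation $2w_0$, so $\sum_t\|\epsilon_t\|_\infty\le\mathfrak CT^{-1/2}$. Put
$$\Lambda(\theta)=2\pi\sum_tw_t^2e^{it\theta}=\frac1{T(1-\varrho^2e^{i\theta})}.$$
Then $|\Lambda(\theta)|^{-2}=1+4T(T-1)\sin^2(\theta/2)$. Thus $|\Lambda(\theta)|$ is comparable to $(1+T|\theta|)^{-1}$ on $[-\pi,\pi]$. This and Parseval's identity give
$$
\begin{gathered}
\int|\Lambda|^2=\frac{2\pi}{2T-1},\qquad \int|\Lambda|^4=\frac{2\pi T^2(1+\varrho^4)}{(2T-1)^3}=\frac\pi{2T}+O(T^{-2}),\\
\int|\Lambda|=O\Big(\frac{\log T}{T}\Big),\qquad\int|\theta|\,|\Lambda(\theta)|^2d\theta=O\Big(\frac{\log T}{T^2}\Big).
\end{gathered}\tag{9}
$$

We use the independence of the $\xi_t$, the Lipschitz continuity of $\Psi$ and the identity $4\pi^2\sum_tw_t^4=(2T-1)^{-1}$. Uniformly in $\omega,\omega'$, they give
$$\mathbb E\,d(\omega)d(-\omega')=f(\omega)\Lambda(\omega-\omega')+O(T^{-1}),$$
$$\operatorname{cum}\big(d(\omega),d(-\omega),d(\omega'),d(-\omega')\big)=\frac{K(\omega,\omega')}{2T}+O(T^{-2}).$$
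In particular, $m=\mathbb EJ_T$ and $m'=\mathbb EJ'_T$ equal $f+O(T^{-1})$. This proves the bound on $\mathbb EV_T$.

Write $\Lambda_\pm=|\Lambda(\omega\pm\omega')|$. Since $d(-\omega)=\overline{d(\omega)}$, the covariance kernels $R$ of $J_T$ and $R'$ of $J'_T$ both have the form
$$f(\omega)^2(\Lambda_-^2+\Lambda_+^2)+\frac{K(\omega,\omega')}{2T}+O\Big(\frac{\Lambda_-+\Lambda_+}{T}\Big). \tag{10}$$
Let $\varphi=\eta/f$. By independence,
$$\operatorname{Var}\int\varphi J_TJ_T'=\iint\varphi(\omega)\varphi(\omega')\big[R\,m'(\omega)m'(\omega')+R'\,m(\omega)m(\omega')+RR'\big]d\omega\,d\omega' .$$
Because $\eta$ is even and Lipschitz, (9) and (10) show that each of the first two terms contributes
$$\frac{2\pi}T\int\eta^2f^2+\frac1{2T}\iint\eta(\omega)\eta(\omega')K(\omega,\omega')+O(T^{-2}\log T).$$
For the third term, (10) gives
$$RR'=f(\omega)^4(\Lambda_-^4+\Lambda_+^4)+O\big(\Lambda_-^2\Lambda_+^2+T^{-1}(\Lambda_-^2+\Lambda_+^2)+T^{-2}\big).$$
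The remainder has integral $O(T^{-2})$, since $\iint\Lambda_-^2\Lambda_+^2=(\int|\Lambda|^2)^2$. So the third term contributes $\frac\pi T\int\eta^2f^2+O(T^{-2}\log T)$. Adding the three contributions and multiplying by $T/(4\pi^2)$ completes the proof. $\square$

For Proposition 2 we need to know which noise variables matter at scale $T$. We bound the influence of each variable and sum the bounds by a martingale inequality, as in Wu (2005). The multilinear formulation allows truncation later.

Let $\phi_1,\dots,\phi_4:\mathbb R^N\to\mathbb R^N$ satisfy $\mathbb E\phi_i(\xi_1)=0$. Let $d_1,d_2$ be the transform (7) belonging to $J_T$, with noise $\phi_1(\xi_t)$ and $\phi_2(\xi_t)$. Let $d_3,d_4$ be the transform belonging to $J'_T$, with noise $\phi_3(\xi'_t)$ and $\phi_4(\xi'_t)$. Put
$$W=\sqrt T\int\varphi\,d_1\overline{d_2}\,d_3\overline{d_4}\,d\omega .$$

**Lemma 1.** *For $q\in\{2,4\}$ and every $\mathcal I\subset\mathbb Z$,*
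$$\big\|W-\mathbb E[W\mid\xi_t,\xi'_t,\ t\in\mathcal I]\big\|_q\le\mathfrak C\Big(\sum_{t\notin\mathcal I}\alpha_t^2\Big)^{1/2}\prod_{i=1}^4\|\phi_i(\xi_1)\|_{2q}.$$

*Proof.* By homogeneity we may assume that the four norms equal one. The Marcinkiewicz–Zygmund inequality and (8) give $\sup_\omega\|d_i(\omega)\|_{2q}\le\mathfrak C$. By Minkowski's inequality, $\psi=\varphi d_3\overline{d_4}$ therefore satisfies $\|(\int|\psi|^2)^{1/2}\|_q\le\mathfrak C$. For any square integrable $\chi$, the inequalities of Young and Bessel give
$$\sum_s\Big|\int\chi\beta_s\Big|^2\le\mathfrak C\sum_kw_k^2\Big|\int\chi(\omega) e^{ik\omega}d\omega\Big|^2\le\frac{\mathfrak C}T\int|\chi|^2 . \tag{11}$$

Fix $t$. For $i=1,2$ write $d_i=d_i^\circ+\beta_t\phi_i(\xi_t)$, where $d_i^\circ$ does not involve $\xi_t$. Let $W^\circ$ be $W$ with $d_1,d_2$ replaced by $d_1^\circ,d_2^\circ$. Then $W-W^\circ$ consists of three terms.

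The term with two factors $\beta_t$ has $L^q$ norm at most $\mathfrak C\sqrt T\alpha_t^2\le\mathfrak C\alpha_t$. A second term is $\sqrt T\int\chi d_1^\circ$ with $\chi=\psi\,\overline{\beta_t\phi_2(\xi_t)}$. The function $\chi$ is independent of $d_1^\circ$. Conditioning on $\chi$ and using the Marcinkiewicz–Zygmund inequality with (11), we bound the norm of this term by
$$\mathfrak C\Big\|\Big(\int|\chi|^2\Big)^{1/2}\Big\|_q\le\mathfrak C\alpha_t .$$
The third term is symmetric to the second. Hence $\|W-W^\circ\|_q\le\mathfrak C\alpha_t$, and the same argument applies to $\xi_t'$.

Now start from the variables with index in $\mathcal I$ and reveal the others one at a time. By independence, $W^\circ$ contributes nothing to the martingale difference of $W$ at the step that reveals $\xi_t$. That difference therefore has $L^q$ norm at most $\mathfrak C\alpha_t$, and likewise for $\xi'_t$. Burkholder's inequality gives the claim. $\square$

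*Proof of Proposition 2.* Let $\overline V_T=V_T-\mathbb EV_T$. By Proposition 1, both $\mathbb E|V_T^2-\overline V_T^2|$ and $|\mathbb E\overline V_T^2-\frac52\mathcal J(\eta)-\mathcal K(\eta)|$ are summable along $T=2^l$. It suffices to bound
$$E_\ell=\mathbb E\Big|\frac1\ell\sum_{l=1}^\ell\big(\overline V_{2^l}^2-\mathbb E\overline V_{2^l}^2\big)\Big| .$$

*Step 1: eighth moments.* Lemma 1 with $q=4$ and $\mathcal I=\emptyset$ gives $\|\overline V_T\|_4\le\mathfrak C$. Let $T<T'$ and $\tau=\sqrt{TT'}$. By Lemma 1, $\overline V_T$ is within $\mathfrak Ce^{-\mathfrak c\tau/T}$ in $L^4$ of a function of the noise with $|t|\le\tau$. Similarly, $\overline V_{T'}$ is within $\mathfrak C(\tau/T')^{1/2}$ of a function of the noise with $|t|>\tau$. These two functions are independent, so
$$\big|\operatorname{Cov}(\overline V_T^2,\overline V_{T'}^2)\big|\le\mathfrak C(T/T')^{1/4}.$$
Summing over dyadic $T$ and $T'$ gives $E_\ell=O(\ell^{-1/2})$. This step uses only that the noise is i.i.d., centered and in $L^8$.

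*Step 2: fourth moments.* Given $\delta\in(0,1)$, choose a bounded $\phi$ with $\mathbb E\phi(\xi_1)=0$ and $\|\xi_1-\phi(\xi_1)\|_4\le\delta$. Let $\overline V_T^{\phi}$ be the centered variable obtained by applying $\phi$ to all noise variables, with $\varphi$ unchanged.

By telescoping, $2\pi(\overline V_T-\overline V_T^\phi)$ is a sum of four centered variables of the type $W$. In each of them one $\phi_i$ equals $\mathrm{id}-\phi$. Lemma 1 with $q=2$ gives $\|\overline V_T-\overline V_T^\phi\|_2\le\mathfrak C\delta$. Hence $\mathbb E|\overline V_T^2-(\overline V_T^\phi)^2|\le\mathfrak C\delta$, uniformly in $T$. Step 1 applies to $\overline V_T^\phi$, so $\limsup_\ell E_\ell\le\mathfrak C\delta$. Let $\delta\to0$. $\square$

*Proof of Theorem 1.* By polarization we may take $\eta$ real-valued.

*Step 1: decoupling the ends of the sample.* Enlarge the probability space to carry two independent i.i.d. sequences. The first agrees with $(\xi_t)$ for $t\le n/2$, and the second agrees with it for $t>n/2$. Denote their outputs by $Y^{(1)}$ and $Y^{(2)}$, and put
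$$F_1(z)=\sum_{k\ge0}Y^{(1)}_{k+1}z^k,\qquad F_2(z)=\sum_{k\ge0}Y^{(2)}_{n-k}z^k .$$
The functions $(2\pi T)^{-1}|F_i(\varrho e^{i\omega})|^2$, $i=1,2$, have the law of $(J_T,J'_T)$, jointly in $T$ and $\omega$. We use them to realize the variables $V_T$.

We have $Y_k^{(1)}=Y_k$ for $k\le n/2$, and $\|Y^{(2)}_{n-k}-Y_{n-k}\|_2\le\mathfrak Ce^{-\mathfrak cn}$ for $0\le k\le n/4$. On the disc $|z|^2\le1-n^{-1/2}$ we have $|z|^k\le e^{-k/(2\sqrt n)}$. Summing absolute values shows that, for suprema over this disc,
$$\mathbb E\sup\big(|P_n-F_1|+|P_n^*-F_2|\big)\le\mathfrak Ce^{-\mathfrak c\sqrt n},\qquad\mathbb E\sup|F_i|\le\mathfrak C\sqrt n .$$
Consequently,
$$\sup_{2\le T\le\sqrt n}\|H_{n,T}-J_TJ'_T\|_\infty=O_{\mathbb P}(e^{-\mathfrak c\sqrt n}).$$

*Step 2: the estimated functions.* Since $\inf f>0$, condition (5) implies
$$\delta_n:=\|\widehat\eta_n/\widehat f_n-\eta/f\|_\infty+\|\widehat\eta_n\widehat f_n-\eta f\|_\infty=O_{\mathbb P}(n^{-1/4}).$$
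Uniformly in $2\le T\le\sqrt n$,
$$|U_{n,T}-V_T|\le\sqrt T\,\delta_n\Big(1+\int J_TJ'_T\Big)+O_{\mathbb P}(e^{-\mathfrak c\sqrt n}).$$
By independence and Assumption B, $\int J_TJ_T'$ is bounded in $L^2$. Since $\sum_{l\le\ell_n}2^l\le2\sqrt n$, we obtain
$$\sum_{l\le\ell_n}(U_{n,2^l}-V_{2^l})^2=O_{\mathbb P}(1).$$
Also $\sum_{l\le\ell_n}V_{2^l}^2=O_{\mathbb P}(\ell_n)$. By the Cauchy–Schwarz inequality, the averages of $U_{n,2^l}^2$ and of $V_{2^l}^2$ differ by $O_{\mathbb P}(\ell_n^{-1/2})$. Finally, $\widehat{\mathcal J}_n-\mathcal J(\eta)=O_{\mathbb P}(n^{-1/4})$. Both assertions now follow from Proposition 2. $\square$

### 5.2 Proofs of Section 3.2

*Proof of Corollary 1.* The smoothness of the parametrization and (3) give (5), even with rate $n^{-1/2}$. By Theorem 1, $\widehat\Sigma_n$ converges in probability to $\Sigma_W$. This matrix is positive definite, because $\mathcal J$ is positive definite under the assumptions of FM and $\mathcal K$ is positive semidefinite. Apply Slutsky's lemma. $\square$

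*Proof of Corollary 2.* (a) If the spectral densities differ, use the estimator (6). Otherwise the kernels $K$ differ. They are continuous, symmetric and even in each variable. Hence the values of $\mathcal K(\eta)$ differ for some cosine polynomial $\eta$, and Theorem 1 provides a consistent test.

(b) For Gaussian $Y$, Theorem 1 gives $\widehat{\mathcal K}_n=O_{\mathbb P}((\log n)^{-1/2})$, since only the eighth moment of $\xi_1$ entered its proof. Otherwise $K$ is nonnegative and not identically zero, so $\widehat{\mathcal K}_n$ converges to $\mathcal K(1)>0$. $\square$

*Proof of Theorem 2.* By Corollary 2(a), it suffices to show that $K\neq\widetilde K$. Let $G=b/a$. The kernel of the process is $g(t)=\sum_lc_le^{\lambda_lt}$, $t\ge0$, with $c_l=b(\lambda_l)/a'(\lambda_l)$. Put $\kappa=\int x^4\nu(dx)$ and
$$\rho_l(u)=\sum_{k\ge0}e^{\lambda_l(u+k\Delta)}g(u+k\Delta),\qquad 0\le u<\Delta .$$
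For $h\ge0$ we have
$$\sum_{k\ge0}g(u+k\Delta)g(u+(k+h)\Delta)=\sum_lc_le^{\lambda_lh\Delta}\rho_l(u).$$
Therefore (2) gives, for $h,h'\ge0$,
$$\iint K(\omega,\omega')e^{ih\omega+ih'\omega'}d\omega\,d\omega'=\kappa\sum_{l,l'}e^{(\lambda_lh+\lambda_{l'}h')\Delta}\,c_lc_{l'}\int_0^\Delta\rho_l\rho_{l'}\,du . \tag{12}$$

With $\theta_k=2\pi k/\Delta$, the Fourier coefficients of $\rho_l$ are $\Delta^{-1}G(i\theta_k-\lambda_l)$. By Parseval's identity, $c_lc_{l'}\int_0^\Delta\rho_l\rho_{l'}=\Delta^{-1}\gamma_l\gamma_{l'}\Xi_{ll'}$, where
$$\gamma_l=c_lG(-\lambda_l)=\frac{b(\lambda_l)b(-\lambda_l)}{a'(\lambda_l)a(-\lambda_l)},\qquad \Xi_{ll'}=\sum_{k\in\mathbb Z}\frac{G(i\theta_k-\lambda_l)\,G(-i\theta_k-\lambda_{l'})}{G(-\lambda_l)\,G(-\lambda_{l'})}.$$
The numbers $\gamma_l$ are nonzero and are the same for $b$ and $\widetilde b$.

Suppose the $e^{\lambda_l\Delta}$ are distinct. This excludes finitely many $\Delta$ in each bounded interval. Then $K=\widetilde K$ and (12) imply $\kappa\Xi=\widetilde\kappa\widetilde\Xi$. Since $(\kappa,\widetilde\kappa)\ne(0,0)$, the matrices $\Xi$ and $\widetilde\Xi$ would be linearly dependent.

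We show that they are independent for all small $\Delta$. Put $v_l=1/G(-\lambda_l)$ and $\tau=\sum_{k\ne0}\theta_k^{-2(p-q)}$. As $\Delta\to0$ we have $\tau\to0$. Since $G(s)\sim s^{q-p}$ at infinity,
$$\Xi_{ll'}=1+\tau v_lv_{l'}+o(\tau),\qquad \Xi_{ll'}/\widetilde\Xi_{ll'}=1+\tau(v_lv_{l'}-\widetilde v_l\widetilde v_{l'})+o(\tau).$$
Suppose the matrices are dependent along a sequence $\Delta\to0$. Then all entries of $vv^\top-\widetilde v\widetilde v^\top$ are equal. This matrix has rank at most one, so $v$ and $\widetilde v$ are proportional. Thus $\widetilde b$ agrees with a fixed multiple of $b$ at the $p>q$ points $-\lambda_l$. Both polynomials are monic of degree $q$, so $b=\widetilde b$, a contradiction.

Linear dependence means that all expressions $\Xi_{ll'}\widetilde\Xi_{jj'}-\Xi_{jj'}\widetilde\Xi_{ll'}$ vanish. These are analytic in $\Delta>0$, as one sees by summing the geometric series in $\rho_l$. They have no common zero near $0$. Hence they have only finitely many common zeros in each bounded interval. $\square$

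## 6 Proofs for Section 4

### 6.1 Proof of Proposition 3

Let $s=(p_t)_{t\in\mathcal F}$ range over $\mathbb C^{\mathcal F}$. Since $p_0p_D\neq0$, the polynomial $P$ always has $D$ nonzero roots. Let $\Omega$ be the set of $s$ for which these roots are simple. The following lemma uses a standard argument of Harris (1979).

**Lemma 2.** *The set $\Omega$ is the complement of an algebraic hypersurface. Every permutation of the roots is induced by a loop in $\Omega$.*

*Proof.* By (F1), for some $t$ we can add to $P$ the product of $z^t$ and an arbitrary cubic. Hence any Hermite interpolation conditions at nonzero points, at most four in number, are independent affine conditions on $s$.

A double root at a prescribed point imposes two conditions. A triple root imposes three, and two prescribed double roots impose four. Now let the points vary. The zero set of the discriminant is nonempty and proper, so it is a hypersurface. The parameters giving a triple root or two double roots form a set of codimension at least two. Some $s$ therefore gives one double root $\zeta$ and otherwise simple roots. Since $\zeta^t\ne0$, a small loop $P+\delta e^{i\theta}z^t$, $0\le\theta\le2\pi$, transposes two roots.

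The triples $(s,\zeta,\zeta')$ in which $\zeta\ne\zeta'$ are roots of $P$ form an affine bundle over the connected space of pairs of distinct nonzero complex numbers. The part lying over $\Omega$ is the complement of a proper analytic subset, so it is connected too. Thus the monodromy group is doubly transitive. A doubly transitive group containing a transposition is the full symmetric group. $\square$

*Proof of Proposition 3.* Since $P_S^*=P_{S^c}$, we may assume $1\le k=|S|\le D/2$. For $c\in\mathcal C$ let
$$\Pi_{c,k}(s)=\prod_{|S|=k}h_c(P_S).$$
This is a symmetric polynomial in the roots, hence a polynomial in $s$. Discard the real zeros of all those $\Pi_{c,k}$ that do not vanish identically. They form a Lebesgue null set. It remains to prove
$$\Pi_{c,k}\equiv0\quad\Longrightarrow\quad h_{c-1}(P)=h_c(P)=0\ \text{ for all }s. \tag{13}$$

Suppose $\Pi_{c,k}\equiv0$. On a small ball in $\Omega$ the roots are holomorphic, so one factor of $\Pi_{c,k}$ vanishes identically there. Analytic continuation, Lemma 2 and continuity of the roots give
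$$h_c(P_S)=0\qquad\text{for all }s\text{ and all }S\text{ with }|S|=k. \tag{14}$$

*Case 1: $k>\varepsilon D$.* We show that (14) is impossible. The interval
$$\big[\,|c-k|,\ \min(c+k,\,2D-c-k)\,\big]\subset[0,D]$$
has length $2\min(c,k,D-c,D-k)>\varepsilon D$. By (F1) it contains some $t\in\mathcal F$ with $t\equiv c+k\pmod 2$. The integers
$$k_1=\frac{k+t-c}2,\qquad k_2=\frac{k-t+c}2$$
satisfy $0\le k_1\le t$, $0\le k_2\le D-t$ and $k_1+k_2=k$.

Let $p_t\to\infty$ with the other coefficients fixed. Then $t$ roots tend to $0$ and $D-t$ roots tend to $\infty$. Let $S$ consist of $k_1$ small roots and $k_2$ large roots. Divide each factor of $P_S$ belonging to a large root $\zeta_i$ by $-\zeta_i$. The resulting polynomial tends to $z^{t-k_1+k_2}=z^c$. But $h_c$ is homogeneous and $h_c(z^c)=\pm1$. This contradicts (14).

*Case 2: $k\le\varepsilon D$.* Fix $s\in\Omega$ and put $\mathcal F'=\mathcal F\cap[3D/4,D]$. Implicit differentiation gives $\partial\zeta_i/\partial p_t=-\zeta_i^t/P'(\zeta_i)$. The matrix $(\zeta_i^t)_{i\le D,\,t\in\mathcal F'}$ consists of columns of an invertible Vandermonde matrix. By (F2) its rank is at least $k$. Choose $k$ independent rows and call their index set $S$. Varying $(p_t)_{t\in\mathcal F'}$ then moves $(\zeta_i)_{i\in S}$ through an open subset of $\mathbb C^k$.

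As power series at $0$,
$$p_DP_S(z)=P(z)\prod_{i\in S}\frac{1-\zeta_iz}{z-\zeta_i}.$$
The determinant $h_c$ involves only coefficients of order at most $c+M<3D/4$. The coefficients of $P$ of these orders have not been varied. Therefore (14) shows that, for our fixed $P$,
$$h_c\Big(P(z)\prod_{i=1}^k\frac{1-x_iz}{z-x_i}\Big)=0$$
for $x$ in an open set. The left side is a Laurent polynomial in $x$, so it vanishes whenever all $x_i$ are nonzero.

If all $x_i=-1$, the product equals $1$, and we get $h_c(P)=0$. Now let $x_1\to\infty$ and keep the other $x_i$ equal to $-1$. The product tends to $z$, so $h_{c-1}(P)=h_c(zP)=0$. Since $\Omega$ is dense, (13) follows. $\square$

### 6.2 Proof of Theorem 3

By stationarity we may label the sample $Y_0,\dots,Y_D$. Write $P(z)=\sum_{t=0}^DY_tz^t$.

*Step 1: quiet and busy intervals.* We consider only the nonzero jumps of $BL$. For each interval $((k-1)\Delta,k\Delta]$, list its jumps $v_1,v_2,\dots\in\mathbb R^N\setminus\{0\}$ in random order. Let $\mathcal G$ be the $\sigma$-field generated by these lists. Given $\mathcal G$, the ages $u_i$ of the jumps at the ends of their intervals are independent and uniform on $(0,\Delta)$. For a constant vector $\mu$,
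$$\xi_k=\mu+\sum_ie^{Au_i}v_i .$$

Call $k$ *quiet* if its interval contains no jump. Call it *busy* if the interval contains exactly $N$ jumps and
$$\det(e^{Au_1}v_1,\dots,e^{Au_N}v_N)$$
does not vanish identically in $(u_1,\dots,u_N)$. These labels are $\mathcal G$-measurable and i.i.d. in $k$.

An index is quiet with positive probability. Since $\Sigma$ is positive definite, the law of $e^{Au_1}v_1$ is not concentrated on a proper subspace. Thus $N$ independent copies of this vector are linearly independent with positive probability, and an index is busy with some probability $\pi_0>0$.

For busy $k$, the Jacobian of $(u_1,\dots,u_N)\mapsto\xi_k$ is $\det A$ times the determinant above. By analyticity it is nonzero almost everywhere. So $\xi_k$ has a Lebesgue density given $\mathcal G$. This smoothing effect of jump times is well known; see Simon (2011).

*Step 2: free coefficients.* Let
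$$\mathcal F=\{1\le t\le D-1:\ t\text{ and }t+1\text{ are busy}\}.$$
Given $\mathcal G$, the states form a Markov chain. If $t,\dots,t'$ is a maximal run in $\mathcal F$, then $(X_t,\dots,X_{t'+1})$ has a density given $X_{t-1}$. Hence $(X_t,\dots,X_{t'})$ almost surely has a density given $X_{t-1}$ and $X_{t'+1}$. Different runs are conditionally independent given the remaining states. Since $C\ne0$, the vector $(Y_t)_{t\in\mathcal F}$ has a density given $\mathcal G$ and $(X_t)_{t\notin\mathcal F}$.

Put $\varepsilon=\pi_0^2/10$. Let $E_n\in\mathcal G$ be the event that (F1) and (F2) hold and that every subinterval of $[0,D]$ of length $\varepsilon D$ contains $4N$ consecutive quiet indices. Then
$$\mathbb P(E_n^c)\le\mathfrak Ce^{-\mathfrak cn}.$$
Indeed, divide $[0,D]$ into $\lceil 2/\varepsilon\rceil$ equal pieces. Every interval of length $\varepsilon D$ contains one of them. Each piece contains at least $\mathfrak cn$ disjoint blocks of a fixed length. Independently and with positive probability, a block consists of five busy indices followed by $4N$ quiet ones. For (F2), apply Hoeffding's inequality to the $D/8+O(1)$ disjoint pairs of indices in $[3D/4,D]$.

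We show that the reconstruction is almost surely correct on $E_n$ when $D>12M$.

*Step 3: the maximizers of $Z$.* For $v\neq0$, the function $u\mapsto Ce^{Au}v$ is analytic. It is not identically zero by observability, and it tends to zero at infinity. So it is nonconstant, and
$$Ce^{Au}v\ \text{ has no atoms when $u$ is uniform on }(0,\Delta). \tag{15}$$
Almost surely there is a jump before time $0$. Condition on everything except the age of one such jump. Since $e^{A\Delta}$ and $e^{A\Delta}-I$ are invertible, (15) shows that almost surely
$$Y_0Y_D\ne0\qquad\text{and}\qquad\delta_t:=Y_t-Y_{t-1}\ne0\quad(1\le t\le D).$$

By Step 2, the conclusion of Proposition 3 holds almost surely on $E_n$. Moreover, $h_t(P)\ne0$ almost surely for $t\in\mathcal F\cap\mathcal C$, because $h_t(P)$ is a polynomial in $Y_t$ with leading term $\pm Y_t^{M+1}$.

If $k-1$ and $k$ are quiet, then $X_k-X_{k-1}=e^{A\Delta}(X_{k-1}-X_{k-2})$. On a run of quiet indices, the $\delta_k$ therefore satisfy the recursion with characteristic polynomial $\det(zI-e^{A\Delta})$. The corresponding values of $Y$ satisfy a recursion of order $M=N+1$. In particular, $h_c(P)=0$ whenever $c-M+1,\dots,c+M$ are quiet.

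On $E_n$ there is an element $t$ of $\mathcal F$ in $[D/3,D/3+\varepsilon D]$. There are also $4N\ge2M$ consecutive quiet indices in $[2D/3-\varepsilon D,2D/3]$. Thus $h_t(P)\ne0$ and $h_{c'}(P)=0$ for some $c'>t$ in $\mathcal C$. It follows that $h_{c-1}(P)\ne0=h_c(P)$ for some $c\in\mathcal C$. Proposition 3 now gives
$$Z(P_S)<Z(P)\qquad\text{for }0<|S|<D .$$
The polynomials kept in the second step of the reconstruction are therefore exactly $\pm P$ and $\pm P^*$.

*Step 4: the direction of time.* By Step 3, a run of $4N$ quiet indices gives $P$ a decaying window. We show that almost surely $P^*$ has none.

We use the following fact. If two infinite sequences each satisfy a monic linear recursion of order $N$ and agree in their first $2N$ terms, then they are equal. Indeed, their difference satisfies a monic recursion of order $2N$.

Suppose $P^*$ has a decaying window. Then, for some $j$, the values $\delta_{j+1},\dots,\delta_{j+4N}$ satisfy a recursion of order $N$ whose characteristic roots all have modulus greater than one. By the fact above, on this event each $\delta_k$ with $j+2N<k\le j+4N$ equals a fixed Borel function of $\delta_{j+1},\dots,\delta_{j+2N}$.

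If such a $k$ is not quiet, condition on everything except the age of one jump in its interval. The earlier observations do not depend on this age. By (15), the required equality has probability zero. So, outside a null set, the indices $j+2N+1,\dots,j+4N$ are all quiet.

The corresponding $2N$ differences then satisfy two recursions of order $N$. One has all its roots inside the unit circle and the other has all its roots outside. The two continuations coincide by the fact above. The characteristic polynomials are coprime, so the common continuation is zero. This contradicts $\delta_k\ne0$.

Hence, almost surely on $E_n$, the map $\mathcal R_n$ returns the coefficients of $P$ or of $-P$. $\square$
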